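# Sharp Limits on Inference from a Constant Step Size SGD Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the minimizer of an objective can be located from an infinitely long run of stochastic gradient descent (SGD) with constant step size $\eta$, when the losses are accessed only along the run. The objective is $m$-strongly convex, the losses are $L$-smooth with $L\ge 12m$, and $\eta\le m/(2L^2)$. In every dimension $d\ge2$ we construct two problems, depending on $\eta$, that generate identical trajectories but have different minimizers. If the gradient noise at the minimizer has $L^q$ norm at most $\sigma$, where $2\le q\le\infty$, the smallest radius of a uniformly valid confidence ball has order
$$\sigma\sqrt{\eta/m}\,\min\{1,d\eta L\}^{1/2-1/q},$$
up to factors depending only on $L/m$. The factors are universal when $q=2$. They are also universal when $d\ge3$, the losses are convex and their values are recorded. In particular, under second moments alone, no bias correction computed from the run improves on plain averaging by more than a constant factor in the worst case.

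## 1 Introduction

Stochastic gradient descent searches for the minimizer $\theta^*$ of $f(\theta)=\mathbb E f(\theta,\xi)$ over $\mathbb R^d$. With i.i.d. samples $\xi_1,\xi_2,\dots$ and a constant step size $\eta>0$, it iterates
$$\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t,\xi_{t+1}),\qquad t=0,1,2,\dots.\tag{1}$$

Xie and Zhang [1] prove a functional central limit theorem (FCLT) for this Markov chain using only second moments of the noise, where earlier results used $2+\delta$ moments. Random scaling then gives confidence intervals for the stationary mean, which they show to be within $O(\eta^{1/2})$ of $\theta^*$. They leave open whether this bias can be mitigated so as to obtain valid intervals for $\theta^*$ itself.

Positive answers are known under further conditions. With higher derivatives and moments under control, the bias is $O(\eta)$ and Richardson–Romberg extrapolation reduces it [2, 3]. Inference with extrapolated iterates is developed in [4, 5]. The closest result in the opposite direction is due to Zhang et al. [6], who show that nonsmooth contractive stochastic approximation can have bias of exact order $\eta^{1/2}$. That result concerns the stationary mean, and they show that extrapolation cancels its leading term. Belomestny et al. [7] bound from below the number of iterations needed for Gaussian approximation and variance estimation from one trajectory. Neither result prevents another function of a long trajectory from recovering $\theta^*$.

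We show that in general no such function exists. Even on a strongly convex quadratic, SGD can stay out of a neighborhood of the minimizer for every sequence of samples. Changing the objective in that neighborhood moves the minimizer without affecting the run. We then determine how large the resulting uncertainty can be. In fixed dimension $d\ge2$, its order is $\eta^{1-1/q}$ under a bound on the $q$-th moment of the noise. Thus the extra moment that [1] removes from the FCLT is exactly what permits a uniform improvement on the exponent $1/2$.

Several ingredients have precedents. Altering a function where an algorithm never queries it is the resisting-oracle idea of [8]. Shirokoff and Zaleski [9] show that the invariant measures of SGD can miss the global minimum of a nonconvex objective. Our upper bounds order samples so that their gradients balance, as in herding methods for finite sums [10], and we obtain the ordering from the random-phase rounding used in systematic sampling [11]. Lower bounds that hold for all permutations of a finite sum appear in [12, 13]. These concern the optimization error of iterates or their averages, whereas ours apply to every estimator.

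Section 2 defines the inference problem and relates it to the set of points that SGD visits. Section 3 states the bounds for several classes of losses, and Section 4 discusses their scope. Longer proofs are in Appendices A and B.

## 2 A Framework for Inference from an Infinite Run

A *problem* consists of a law for $\xi$ and a measurable loss $f(\theta,\xi)$ that is integrable for each $\theta$. Fix $0<m\le L$, $\sigma>0$ and $q\in[2,\infty]$.

**Assumption 2.1.** *The objective $f$ is $m$-strongly convex, and $\nabla f(\cdot,\xi)$ is $L$-Lipschitz for each $\xi$.*

**Assumption 2.2** (Noise moment). *The random variable $\|\nabla f(\theta^*,\xi)\|$ has $L^q$ norm at most $\sigma$.*

Let $\mathcal F_q$ be the class of such problems on $\mathbb R^d$, and let $\mathcal F_q^{\rm cvx}$ be the subclass in which every $f(\cdot,\xi)$ is convex. Throughout the paper,
$$0<\eta\le\eta_0:=\frac{m}{2L^2},\qquad \kappa:=\frac Lm,\qquad \omega_q:=\min\{1,d\eta L\}^{\frac12-\frac1q},\qquad \rho_q:=\sigma\sqrt{\frac\eta m}\,\omega_q .$$

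The class $\mathcal F_2$ is the SGD setting of [1] with total noise variance at most $\sigma^2$ at $\theta^*$. Indeed, the gradient noise is $2L$-Lipschitz in $\theta$, so their Assumption 3.4 holds with constant $\max\{4L\sigma,4L^2\}$. Our range of step sizes contains the one used in their proof.

Fix an initial point $\theta_0$ and a level $\alpha\in(0,1/2)$. For a class $\mathcal F$, define the *identification radius*
$$R(\mathcal F)=\inf\Big\{r:\ \text{some }\hat\theta\text{ satisfies }\mathbb P(\|\hat\theta-\theta^*\|\le r)\ge1-\alpha\text{ for all problems in }\mathcal F\Big\}.$$
Here $\hat\theta$ ranges over measurable functions of the whole sequence $(\theta_t)_{t\ge0}$, and it may depend on $\eta$ and the class parameters. Define $R^+(\mathcal F)\le R(\mathcal F)$ in the same way, allowing $\hat\theta$ to use the loss values $f(\theta_t,\xi_{t+1})$ as well.

### 2.1 Twin Problems

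Consider two problems $f^+,f^-$ with $C^\infty$ losses and the same law of $\xi$. We call them *twins with offset $g$* if their minimizers are $\theta^\circ\pm ge$ for some point $\theta^\circ$ and coordinate vector $e$, and there is a closed set $D$ such that:

1. for every $\xi$, the losses $f^+(\cdot,\xi)$ and $f^-(\cdot,\xi)$ agree on a neighborhood of $D$;
2. $\theta-\eta'\nabla f^\pm(\theta,\xi)\in D$ for all $\theta\in D$, all $\xi$ and all $\eta'\in[\eta,\eta_0]$;
3. $D$ contains a translate of every bounded set.

**Proposition 2.1.** *Suppose that $\mathcal F$ is one of the classes above and contains twins with offset $g$. For any bounded set of initial points, the twins can be chosen so that the following holds.*

*Every run started in this set with step sizes in $[\eta,\eta_0]$ has the same iterates under both problems, and the same loss values and derivatives of all orders at those iterates. Any interval computed from these data that covers $\langle e,\theta^*\rangle$ with probability at least $1-\alpha$ under both problems has length at least $2g$ with probability at least $1-2\alpha$. In particular, $R(\mathcal F)\ge R^+(\mathcal F)\ge g$.*

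*Proof.* The classes are translation invariant, so we may assume that $D$ contains the initial points. Drive both problems with the same samples. By induction the runs coincide and stay in $D$. A confidence set is therefore the same random set under both problems, and it contains both targets with probability at least $1-2\alpha>0$. ∎

The proposition allows any number of runs, with shared or independent samples. It therefore covers Richardson–Romberg extrapolation of any order with step sizes in $[\eta,\eta_0]$, and corrections built from Hessians or higher derivatives at the iterates.

### 2.2 The Support of the Stationary Distribution

The chain (1) has a unique stationary distribution $\pi$ (Lemma B.1). Let $K$ be its support. A typical point of $K$ can be at distance of order $\rho_2$ from $\theta^*$. The next theorem shows that higher moments force $K$ to contain better points.

**Theorem 2.1.** *For every problem in $\mathcal F_q$,*

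1. $\min_{x\in K}\|\nabla f(x)\|\le60\,\sigma\sqrt{\eta L}\,\omega_q$;
2. *if the losses are convex, then* $\min_{x\in K}f(x)-f(\theta^*)\le600\,\eta\sigma^2\omega_q^2$;
3. *if $d=1$, then* $\min_{x\in K}|f'(x)|\le L\sqrt\kappa\,\sigma\eta$.

The proof is in Section A.1. For the first two parts, we start from the best point of $K$, replace the noise law by $d+3$ atoms, and apply the atoms according to periodic clocks. The resulting path remains in $K$, so it cannot improve on its starting point. This forces the stated bounds.

### 2.3 Confidence Balls for the Minimizer

Enumerate the open balls with rational center and radius as $O_1,O_2,\dots$, with centers $o_j$ and radii $r_j$. The trajectory reveals the gradients $G_t=(\theta_t-\theta_{t+1})/\eta$. For $j,\ell\ge1$, let $\bar G_{j\ell}$ be their average over the first $2^\ell$ visits to $O_j$, and put
$$\delta_{j\ell}=\frac{2j\ell}{\sqrt{\alpha2^\ell}},\qquad \hat r_{j\ell}=\frac{\|\bar G_{j\ell}\|+Lr_j+(\sigma+Lr_j)\delta_{j\ell}}{m-L\delta_{j\ell}}.$$
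Call $(j,\ell)$ *available* at time $n$ if these visits occurred before time $n$ and $L\delta_{j\ell}<m$. Only finitely many pairs are available. Choose one minimizing $\hat r_{j\ell}$, and let $\mathcal C_n$ be the closed ball of that radius centered at $o_j$. If no pair is available, set $\mathcal C_n=\mathbb R^d$.

**Proposition 2.2.** *For every problem in $\mathcal F_2$,*
$$\mathbb P(\theta^*\in\mathcal C_n\text{ for all }n)\ge1-\alpha.$$
*The radius of $\mathcal C_n$ is nonincreasing, and its limit is almost surely at most $m^{-1}\min_K\|\nabla f\|$.*

The proof is in Section A.2. The construction uses $m,L,\sigma$ but does not use $q$.

## 3 Case Studies

In this section $c>0$ is a universal constant. Set $\underline\rho_q=\rho_q$ if $d\ge3$, and $\underline\rho_q=\kappa^{1/q-1/2}\rho_q$ if $d=2$.

### 3.1 Second Moments

We begin with the assumptions of [1].

**Theorem 3.1.** *Suppose $\kappa\ge12$ and $\eta\le\eta_0$.*

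1. *If $d\ge2$, then*
$$c\,\sigma\sqrt{\eta/m}\le R^+(\mathcal F_2^{\rm cvx})\le R(\mathcal F_2)\le\sqrt2\,\sigma\sqrt{\eta/m}.$$
*The lower bound is witnessed by twins, and the limit of the averaged iterates satisfies the upper bound.*
2. *If $d=1$, then $R(\mathcal F_2)\le\kappa^{3/2}\sigma\eta$.*

**Remark 3.1.** The mechanism is visible in the plane. For $u\in(0,1/2)$ and $\xi\sim\mathrm{Bernoulli}(u/4)$, consider the SGD recursion
$$x'=(1-u)x+\xi,\qquad y'=(1-2u)y+\xi.$$
Both possible updates preserve $\{x\ge0,\ y\le x^2\}$, while the minimizer $(1/4,1/8)$ lies outside this set. With $u$ of order $\eta$, a second moment bound allows the rare gradient to have size $\eta^{-1/2}$. The jumps, and hence the unvisited region, then have size $\eta^{1/2}$.

### 3.2 Convex Losses with Higher Moments

**Theorem 3.2.** *Suppose $\kappa\ge12$, $\eta\le\eta_0$, $d\ge2$ and $q\in[2,\infty]$. Then*

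1. *$\mathcal F_q^{\rm cvx}$ contains twins with offset at least $c\,\underline\rho_q$, whose gradient noise is additive and finitely supported and whose losses are all $m$-strongly convex;*
2. $c\,\underline\rho_q\le R^+(\mathcal F_q^{\rm cvx})\le35\,\rho_q$.

For $d\ge3$, this determines the radius up to universal constants, jointly in $\eta,d,q,\sigma,m$ and $L$. Once $d\ge1/(\eta L)$, even bounded noise allows only a constant-factor improvement over averaging.

### 3.3 General Smooth Losses

We now drop convexity of the individual losses, and the upper bound uses the iterates alone.

**Theorem 3.3.** *Suppose $\kappa\ge12$, $\eta\le\eta_0$, $d\ge2$ and $q\in[2,\infty]$. Then*

1. *$\mathcal F_\infty$ contains twins with offset at least $c\,\kappa\sigma\eta$;*
2. *for every problem in $\mathcal F_q$, the limiting radius of $\mathcal C_n$ is almost surely at most $60\sqrt\kappa\,\rho_q$;*
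3. $c\max\{\underline\rho_q,\kappa\sigma\eta\}\le R^+(\mathcal F_q)\le R(\mathcal F_q)\le60\sqrt\kappa\,\rho_q$.

**Remark 3.2.** The factor $\sqrt\kappa$ cannot be removed in general. For $q=\infty$, the theorem gives
$$c\,\kappa\sigma\eta\le R(\mathcal F_\infty)\le60\sqrt d\,\kappa\sigma\eta,$$
which is sharp in $\kappa$ in each fixed dimension.

### 3.4 Finite Runs

When $q>2$ and $d\eta L$ is small, an infinite run can do better than $\rho_2$. Doing so uniformly requires exponentially many iterations in the dimension.

**Theorem 3.4.** *Suppose $\kappa\ge12$ and $\eta\le\eta_0$. There are two problems in $\mathcal F_\infty^{\rm cvx}$ whose minimizers differ by at least $2c\rho_2$ in the first coordinate and that satisfy the following for every $n$. When both are driven by the same samples from $\theta_0$, with probability at least $1-ne^{-d/12}$ their first $n$ steps of (1) produce the same iterates, loss values and derivatives.*

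Consequently, an interval for this coordinate that is computed from $n$ steps and has coverage $1-\alpha$ under both problems has length at least $2c\rho_2$ with probability at least $1-2\alpha-ne^{-d/12}$.

## 4 Conclusion

We have found the worst-case accuracy with which an infinite constant step size SGD run determines the minimizer. Under the assumptions of [1], with $d\ge2$ and $\kappa\ge12$, the $\eta^{1/2}$ bias bound is the best uniform guarantee for any procedure based on the run. Higher moments improve the exponent in low dimension, but the radius remains positive.

The lower bounds have two restrictions. First, the hard problems depend on $\eta$, and their third derivatives are not bounded uniformly in $\eta$. They are therefore consistent with bias expansions for a fixed smooth problem. Second, they do not cover procedures that reduce the step size below $\eta$, enlarge the batch, or evaluate the loss away from the iterates, for example by using a known model with raw data.

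The balls $\mathcal C_n$ show that the limiting rate is attainable, and we make no claim that they are computationally practical. The exact dependence of $R(\mathcal F_q)$ on $\kappa$ for general $q$ and $d$ remains open, as does the corresponding question for Q-learning.

# A Missing Proofs

Write $T_\xi x=x-\eta\nabla f(x,\xi)$, $f^*=f(\theta^*)$ and $\|x\|_A^2=x^\top Ax$. We repeatedly use
$$\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad m\|x-\theta^*\|^2\le2(f(x)-f^*).$$

## A.1 Proof of Theorem 2.1

Put $\tau=1/(8L)$ and $N=\tau/\eta$. By Lemma B.1,
$$\min_Kf-f^*\le2\eta\sigma^2.\tag{2}$$
If $N<d+3$, then $d\eta L>1/32$, so $\omega_q^2\ge1/32$. In this case (2) gives parts 1 and 2.

For these two parts we may therefore assume $N\ge d+3$, which implies $d\eta L<1$. Let $x$ be either a minimizer of $f$ on $K$ or a point of $K$ nearest to $\theta^*$. In both cases (2) gives
$$\|x-\theta^*\|^2\le4\eta\sigma^2/m\le2\sigma^2/L^2.$$
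Thus $\nabla f(x,\xi)$ has $L^q$ norm at most $s=5\sigma/2$. Apply Lemma B.2 at $x$. In its notation, $v=\nabla f(x)$, $B^2=\tau^2\|v\|^2+\Delta^2$, and
$$\Delta^2=s^2\eta\tau\Big(\frac{d+3}N\Big)^{1-2/q}\le\frac{25\sigma^2\eta}{32L}(32d\eta L)^{1-2/q}\le\frac{25\sigma^2\eta\,\omega_q^2}{L}.\tag{3}$$

**Part 1.** Let $x$ minimize $f$ on $K$, and take $\varphi=0$ in the lemma. Since $x_M\in K$, smoothness gives
$$0\le\mathbb Ef(x_M)-f(x)\le-\tau\|v\|^2+\tfrac12\|v\|B+\tfrac98LB^2.$$
Multiplying by $\tau$ and using $\tau\|v\|\le B$ yields
$$\tau^2\|v\|^2\le\big(\tfrac12+\tfrac9{64}\big)B^2\le\tfrac23B^2.$$
Hence $\tau^2\|v\|^2\le2\Delta^2$. By (3), $\|v\|\le40\sqrt2\,\sigma\sqrt{\eta L}\,\omega_q$.

**Part 2.** Let $x$ be nearest to $\theta^*$. Put $F=f(x)-f^*$ and $\varphi(\xi)=f(x,\xi)-f(\theta^*,\xi)$. For every $y$, the smoothness upper bound on $f(x,\xi)$ and the convexity lower bound on $f(\theta^*,\xi)$ give
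$$\varphi(\xi)\le\langle\nabla f(y,\xi),x-\theta^*\rangle+\tfrac L2\|y-x\|^2.$$
Apply this with $(y,\xi)=(x_{j-1},\zeta_j)$ along the path of Lemma B.2:
$$\begin{aligned}
0&\le\mathbb E\|x_M-\theta^*\|^2-\|x-\theta^*\|^2\\
&=-2\eta\,\mathbb E\sum_{j=1}^M\langle\nabla f(x_{j-1},\zeta_j),x-\theta^*\rangle+\mathbb E\|x_M-x\|^2\\
&\le-2\tau F+B^2+\tfrac94B^2.
\end{aligned}$$
Since $B^2\le2L\tau^2F+\Delta^2=\tau F/4+\Delta^2$, we obtain $\tau F\le\frac{52}{19}\Delta^2\le3\Delta^2$. By (3), $F\le600\eta\sigma^2\omega_q^2$.

**Part 3.** We may assume $\theta^*\notin K$. Stationarity gives $\mathbb E_\pi f'=0$, so $K$ has points on both sides of $\theta^*$. Let $(x_-,x_+)$ be the component of $\mathbb R\setminus K$ containing $\theta^*$, and let $\ell$ be its length.

Suppose $T_\xi K\subset K$ and $\eta|f'(\theta^*,\xi)|<\ell/2$. Since $\eta L\le1/2$, we have $\eta|f'(x_\pm,\xi)|<\ell$. A step from either endpoint can neither cross the gap nor land in it. Therefore $f'(x_-,\xi)\ge0\ge f'(x_+,\xi)$.

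For all other $\xi$, we still have $f'(x_+,\xi)-f'(x_-,\xi)\le L\ell$. Markov's inequality gives
$$m\ell\le f'(x_+)-f'(x_-)\le L\ell\,(2\eta\sigma/\ell)^2.$$
Thus $\ell\le2\sqrt\kappa\,\sigma\eta$. At the endpoint nearer to $\theta^*$, we have $|f'|\le L\ell/2$. ∎

## A.2 Proof of Proposition 2.2

Let $Z_{j\ell}$ be the sum of $G_t-\nabla f(\theta_t)$ over the first $2^\ell$ visits to $O_j$, or over all visits if there are fewer. Whether time $t$ is included is determined before $\xi_{t+1}$ is drawn. Each included term has conditional mean zero and conditional second moment at most $s_j^2$, where
$$s_j=\sigma+Lr_j+L\|o_j-\theta^*\|.$$
Orthogonality gives $\mathbb E\|Z_{j\ell}\|^2\le2^\ell s_j^2$, and hence
$$\mathbb P\big(\|Z_{j\ell}\|>2^\ell\delta_{j\ell}s_j\big)\le\frac{\alpha}{4j^2\ell^2}.\tag{4}$$
These probabilities sum to less than $\alpha$. Outside the union of the events in (4), every available pair satisfies
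$$m\|o_j-\theta^*\|\le\|\nabla f(o_j)\|\le\|\bar G_{j\ell}\|+Lr_j+\delta_{j\ell}s_j.$$
This rearranges to $\|o_j-\theta^*\|\le\hat r_{j\ell}$, which proves coverage.

Available pairs stay available, so the radius is nonincreasing. Put $w_j(\theta)=(r_j-\|\theta-o_j\|)_+$. If $O_j$ meets $K$, then $\mathbb E_\pi w_j>0$, and Lemma B.1 shows that $O_j$ is almost surely visited infinitely often. By the Borel–Cantelli lemma, only finitely many events in (4) occur. Since $\delta_{j\ell}\to0$ as $\ell\to\infty$, almost surely
$$\limsup_{\ell\to\infty}\hat r_{j\ell}\le\frac{\|\nabla f(o_j)\|+2Lr_j}{m}$$
for every such $j$. Let $O_j$ shrink to a minimizer of $\|\nabla f\|$ on $K$. ∎

We record a consequence. Suppose the limiting radius is almost surely at most $r_0$ throughout a class $\mathcal F$. For $r>r_0$, output the center of the first $\mathcal C_n$ with radius at most $r$. Simultaneous coverage shows that
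$$R(\mathcal F)\le r_0.\tag{5}$$

## A.3 Proof of Theorem 3.1

The lower bound is the case $q=2$ of Theorem 3.2, proved next. By Lemma B.1, the averaged iterates converge almost surely to $\mathbb E_\pi\theta$, and $\|\mathbb E_\pi\theta-\theta^*\|^2\le2\eta\sigma^2/m$. This proves part 1. Part 2 follows from Theorem 2.1(3), Proposition 2.2 and (5). ∎

## A.4 Proof of Theorem 3.2

**Construction.** Choose parameters as follows.

- If $d\ge3$, let $a=L/3$ and $k=\min\{\lfloor(d-1)/2\rfloor,\lfloor1/(\eta L)\rfloor\}$, and let $e$ be the last coordinate vector.
- If $d=2$, let $a=2m$ and $k=1$, and let $e$ be the first coordinate vector.

Set $p=\eta a/4$. In the first case, $\min\{1,d\eta L\}/48\le kp\le1/12$. In the second case, $kp=\min\{1,d\eta L\}/(4\kappa)$.

Write $\theta=(x_1,y_1,\dots,x_k,y_k,z)$ with $z\in\mathbb R^{d-2k}$, and put
$$A=\operatorname{diag}(a,2a,\dots,a,2a,2m,\dots,2m),\qquad H=\frac\sigma3(kp)^{-1/q},\qquad J=\eta H.$$
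Then $Ae=2me$ and $2mI\preceq A\preceq\frac23LI$. Let $\xi$ equal each $i\in\{1,\dots,k\}$ with probability $p$, and equal $0$ otherwise. Define
$$f(\theta,0)=\tfrac12\|\theta\|_A^2,\qquad f(\theta,i)=\tfrac12\|\theta\|_A^2-H(x_i+y_i).$$
The objective is minimized at the point $\theta^\circ$ with $(x_i,y_i)=(J/4,J/8)$ for all $i$ and $z=0$.

**Invariance.** Let
$$D=\{\theta:\ x_i\ge0\text{ and }Jy_i\le x_i^2\text{ for all }i\}.$$
It contains $\{x_i\ge0,\ y_i\le0\text{ for all }i\}$, and hence a translate of every bounded set.

Take $\eta'\in[\eta,\eta_0]$ and put $u=\eta'a<1/2$. A step first maps each pair $(x,y)$ to $((1-u)x,(1-2u)y)$. This preserves $D$ because
$$J(1-2u)y\le(1-2u)x^2\le(1-u)^2x^2.$$
The step may then add $(b,b)$ to one pair, where $b=\eta'H\ge J$. This also preserves $D$, because
$$J(y+b)\le x^2+b^2\le(x+b)^2.$$

**The unvisited region.** Suppose $(x,y)=J(\frac14+u_1,\frac18+u_2)$ with $u_1^2+u_2^2\le1/400$. Then
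$$\frac{Jy-x^2}{J^2}=\frac1{16}+u_2-\frac{u_1}2-u_1^2\ge\frac1{16}-\frac{\sqrt5}{40}-\frac1{400}>0.$$
So for $\theta\in D$, each of the $k$ pairs is more than $J/20$ away from $(J/4,J/8)$. It follows that
$$\|\theta-\theta^\circ\|_A>h:=\frac{J\sqrt{ak}}{20}=\frac{\sigma\sqrt\eta}{30}(kp)^{1/2-1/q}\qquad\text{for all }\theta\in D.$$

**The twins.** Take $\phi$ from Lemma B.3 and set $f^\pm(\theta,\xi)=f(\theta,\xi)\mp\phi(\theta)$. The support of $\phi$ is compact and disjoint from $D$. Thus $f^\pm$ are twins with offset $c_0h/\sqrt{2m}\ge c\,\underline\rho_q$.

The Hessian of each loss lies between $A/2\succeq mI$ and $3A/2\preceq LI$. The gradient noise does not depend on $\theta$. It is the centered version of a vector with $L^q$ norm $\sqrt2H(kp)^{1/q}=\sqrt2\sigma/3$, so its $L^q$ norm is at most $2\sqrt2\sigma/3<\sigma$. This proves part 1, and Proposition 2.1 gives the lower bound in part 2.

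**Upper bound.** Use the weights $w_j$ from Section A.2. The functions $w_j(\theta)$, $w_j(\theta)\theta$ and $w_j(\theta)f(\theta,\xi)$ have integrable Lipschitz constants in $\theta$, because $w_j$ is Lipschitz and compactly supported. By Lemma B.1, their time averages almost surely determine which $j$ have $\mathbb E_\pi w_j>0$. For these $j$ they also determine
$$a_j=\frac{\mathbb E_\pi[w_j(\theta)f(\theta)]}{\mathbb E_\pi w_j},\qquad b_j=\frac{\mathbb E_\pi[w_j(\theta)\theta]}{\mathbb E_\pi w_j}.$$
Continuity gives $\inf_ja_j=\min_Kf$. Output $b_j$ for the first $j$ such that $a_j\le\inf_ia_i+\eta\sigma^2\omega_q^2$. Jensen's inequality and Theorem 2.1(2) give
$$\tfrac m2\|b_j-\theta^*\|^2\le a_j-f^*\le601\,\eta\sigma^2\omega_q^2.$$
Thus $\|b_j-\theta^*\|\le35\rho_q$ almost surely. ∎

## A.5 Proof of Theorem 3.3

The construction uses the drift of order $\eta$ created by multiplicative noise, an effect studied as implicit regularization in [15]. Write $\theta=\lambda(x,w,z)$, where $\lambda=\sigma/L$ and $z\in\mathbb R^{d-2}$. For a uniform sign $\xi$, define
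$$f(\theta,\xi)=\lambda^2\Big[mx^2+2m(w-1)^2+m\|z\|^2-\tfrac L2\xi xw\Big].$$
The objective has Hessian $A=\operatorname{diag}(2m,4m,2m,\dots,2m)$ and minimizer $\theta^\circ=\lambda(0,1,0)$.

For $\eta'\in[\eta,\eta_0]$, put $a=2m\eta'$ and $b=L\eta'/2$. Since $\kappa\ge12$,
$$a\le b\le\tfrac1{48},\qquad a\le\tfrac1{144},\qquad b^2\le\tfrac a{16}.\tag{6}$$
With $s=1-w$, one step gives
$$x'=(1-a)x+\xi bw,\qquad w'=w+2as+\xi bx.$$
Let $V=1+x^2-w^2=x^2+2s-s^2$. Expanding the squares shows that its value after the step is
$$V'=\big((1-a)^2-b^2\big)V+b^2-2a^2s+(2a-3a^2)s^2-2\xi abx(1+s).$$
Using $a\le b$ and $x^2\le V+2|s|+s^2$, we bound the last term by
$$2ab|x|(1+|s|)\le\tfrac14b^2+4a^2x^2+ab(x^2+s^2)\le\tfrac14b^2+5abV+10ab|s|+6abs^2.$$
If $V\ge0$, then (6) and the inequality $as^2-12ab|s|\ge-36ab^2$ give
$$V'\ge(1-3a)V+\tfrac34b^2-12ab|s|+as^2\ge(1-3a)V+\tfrac12b^2.$$

Set $\delta=\eta L^2/(48m)$, so that $\delta\le b^2/(6a)$ and $\delta\le1/96$. The last display shows that $D=\{V\ge\delta\}$ is invariant. It contains the cone $\{|x|\ge|w|\}$, and hence a translate of every bounded set. It misses the closed ball of radius $\lambda\delta/3$ around $\theta^\circ$, since $V\le\delta^2/9+2\delta/3<\delta$ there.

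Apply Lemma B.3 with $h=\sqrt{2m}\,\lambda\delta/3$ and the first coordinate vector. Since $A\succeq2mI$, the support of $\phi$ lies in this ball. The losses $f(\theta,\xi)\mp\phi(\theta)$ therefore define twins with offset
$$c_0\lambda\delta/3=c_0\kappa\sigma\eta/144.$$
Their objectives are $m$-strongly convex, and their losses have Hessian norm at most $6m+L/2\le L$. At either minimizer, $w=1$ and $|x|\le1$, so the stochastic gradient has norm $\frac12\lambda L\sqrt{w^2+x^2}\le\sigma$. This proves part 1.

Part 2 follows from Theorem 2.1(1) and Proposition 2.2, and (5) then gives the upper bound in part 3. The lower bound follows from Proposition 2.1, because $\mathcal F_q$ contains both $\mathcal F_\infty$ and $\mathcal F_q^{\rm cvx}$. ∎

## A.6 Proof of Theorem 3.4

Let $\xi$ be uniform on $\{\pm1\}^d$, and let $f(\theta,\xi)=m\|\theta\|^2-\sigma d^{-1/2}\langle\xi,\theta\rangle$. Put
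$$\beta=1-2\eta m,\qquad s^2=\frac{\eta^2\sigma^2}{d(1-\beta^2)}\ge\frac{\rho_2^2}{4d}.$$
By translation invariance we may assume $\theta_0=s(1,\dots,1)$. The coordinates of $\theta_t/s$ are independent copies of
$$Y=\beta^t+\sqrt{1-\beta^2}\sum_{j=0}^{t-1}\beta^j\epsilon_j,$$
where the $\epsilon_j$ are independent uniform signs. Multiplying $\beta^t$ by another independent sign does not change the law of $Y^2$. Thus $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so
$$\mathbb Ee^{-Y^2/3}\le1-\tfrac13+\tfrac16\le e^{-1/6}.$$
Markov's inequality gives
$$\mathbb P(\|\theta_t\|\le\rho_2/4)\le\mathbb P(\|\theta_t\|^2\le ds^2/4)\le e^{d/12}e^{-d/6}=e^{-d/12}.$$

Apply Lemma B.3 with $A=2mI$, $h=\sqrt{2m}\,\rho_2/4$ and the first coordinate vector. The problems $f\mp\phi$ belong to $\mathcal F_\infty^{\rm cvx}$ and have minimizers $\pm c_0\rho_2e/4$. Their first $n$ steps agree with those of $f$ unless one of the iterates $\theta_0,\dots,\theta_{n-1}$ of $f$ has norm at most $\rho_2/4$. A union bound completes the proof. ∎

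# B Auxiliary Lemmas

The contraction argument in the first lemma is standard [1, 2]. We include it to cover our range of step sizes.

**Lemma B.1.** *For every problem in $\mathcal F_2$, the chain (1) has a unique stationary distribution $\pi$. With $K=\operatorname{supp}\pi$,*

1. *$\mathbb E_\pi f-f^*\le2\eta\sigma^2$ and $\mathbb E_\pi\|\theta-\theta^*\|^2\le2\eta\sigma^2/m$;*
2. *$T_\xi K\subset K$ for almost every $\xi$;*
3. *if $\Psi(\cdot,\xi)$ is $\Lambda(\xi)$-Lipschitz, and $\Lambda(\xi)$ and $\Psi(\theta^*,\xi)$ are integrable, then from every initial point,*
$$\frac1n\sum_{t<n}\Psi(\theta_t,\xi_{t+1})\to\int\mathbb E\Psi(\theta,\xi)\,\pi(d\theta)\quad\text{almost surely}.$$

*Proof.* Expanding the square gives
$$\mathbb E\|T_\xi x-T_\xi y\|^2\le(1-2\eta m+\eta^2L^2)\|x-y\|^2\le(1-\eta m)\|x-y\|^2.\tag{7}$$
The kernel preserves finite second moments, so it is a contraction of the quadratic Wasserstein space. Its fixed point $\pi$ attracts every point mass and is therefore the only invariant probability measure.

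Let $Q=\mathbb E_\pi\langle\nabla f(\theta),\theta-\theta^*\rangle$. This quantity dominates both $\mathbb E_\pi f-f^*$ and $m\mathbb E_\pi\|\theta-\theta^*\|^2$. Stationarity of the second moment gives
$$2Q=\eta\,\mathbb E_\pi\|\nabla f(\theta,\xi)\|^2\le2\eta\sigma^2+2\eta L^2\mathbb E_\pi\|\theta-\theta^*\|^2\le2\eta\sigma^2+Q.$$
This proves part 1.

By stationarity and Fubini's theorem, the closed set $T_\xi^{-1}K$ has $\pi$-measure one for almost every $\xi$. It therefore contains $K$, which proves part 2.

Let $\tilde\theta_t$ be a stationary copy driven by the same samples. The chain $(\tilde\theta_t,\xi_{t+1})$ has a unique invariant law, so it is ergodic and Birkhoff's theorem applies to it. By (7) and the independence of $\xi_{t+1}$ from the past,
$$\mathbb E\sum_t|\Psi(\theta_t,\xi_{t+1})-\Psi(\tilde\theta_t,\xi_{t+1})|\le\mathbb E\Lambda\sum_t\mathbb E\|\theta_t-\tilde\theta_t\|<\infty.$$
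This proves part 3. ∎

**Lemma B.2** (A balanced path in the support). *Consider a problem in $\mathcal F_q$. Put $\tau=1/(8L)$ and suppose $N:=\tau/\eta\ge d+3$. Let $x\in K$, let $s$ bound the $L^q$ norm of $\nabla f(x,\xi)$, and let $\varphi(\xi)$ be real and integrable. Set*
$$v=\nabla f(x),\qquad\Delta^2=\eta^2s^2N^{2/q}(d+3)^{1-2/q},\qquad B^2=\tau^2\|v\|^2+\Delta^2.$$
*There is a random finite sequence $\zeta_1,\dots,\zeta_M$ such that the path $x_0=x$, $x_j=T_{\zeta_j}x_{j-1}$ stays in $K$ and*

1. $\eta\,\mathbb E\sum_{j=1}^M\varphi(\zeta_j)=\tau\,\mathbb E\varphi(\xi)$;
2. $\|\mathbb E(x_M-x)+\tau v\|\le B/2$ *and* $\mathbb E\|x_M-x\|^2\le\frac94B^2$;
3. $\eta L\,\mathbb E\sum_{j<M}\|x_j-x\|^2\le B^2$.

*Proof.* We use the following form of Carathéodory's theorem [14]. The mean of an integrable $\mathbb R^n$-valued random variable is a convex combination of at most $n+1$ of its values, which may be taken on any prescribed set of probability one.

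Apply it to $(\nabla f(x,\xi),\|\nabla f(x,\xi)\|^q,\varphi(\xi))$ on the set where $T_\xi K\subset K$. We obtain $k\le d+3$ atoms $\xi^{(i)}$ with positive weights $p_i$ summing to one. With $g_i=\nabla f(x,\xi^{(i)})$, they satisfy
$$\sum_ip_ig_i=v,\qquad\sum_ip_i\|g_i\|^q\le s^q,\qquad\sum_ip_i\varphi(\xi^{(i)})=\mathbb E\varphi.$$
For $q=\infty$, omit the middle coordinate and restrict to the set where $\|\nabla f(x,\xi)\|\le s$. Put $\gamma_i=\min\{1,p_iN\}\le(p_iN)^{2/q}$. Hölder's inequality gives
$$\eta^2\sum_i\gamma_i\|g_i\|^2\le\eta^2s^2N^{2/q}k^{1-2/q}\le\Delta^2.\tag{8}$$

*The ordering.* Let $U_1,\dots,U_k$ be independent and uniform on $(0,1)$. Clock $i$ rings at the times $(\ell-U_i)/p_i$ for $\ell=1,2,\dots$. By time $t\le N$ it has rung $n_i(t)=\lfloor U_i+p_it\rfloor$ times, and
$$\mathbb En_i(t)=p_it,\qquad\operatorname{Var}n_i(t)\le\gamma_i.$$
Almost surely no two clocks ring together. List the rings in $[0,N]$ chronologically, and set $\zeta_j=\xi^{(i)}$ if the $j$-th ring comes from clock $i$. The path stays in $K$ and part 1 holds. Moreover, $\mathbb EM=N$ and $M\le N+k\le2N$.

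*Gradients frozen at $x$.* Put $W_j=\eta\sum_{l\le j}\nabla f(x,\zeta_l)$. Independence of the clocks and (8) give
$$\mathbb EW_M=\tau v,\qquad\mathbb E\|W_M\|^2\le B^2.\tag{9}$$

Fix $i$ and $\ell$, condition on $U_i$, and suppose $t=(\ell-U_i)/p_i\le N$. Just before this ring, $W$ equals
$$\eta tv-\eta(1-U_i)g_i+\eta\sum_{i'\ne i}\big(n_{i'}(t)-p_{i'}t\big)g_{i'}.$$
The terms in the last sum are conditionally independent and centered. Also $1-U_i\le\min\{1,p_it\}\le\gamma_i\le1$. By (8), the conditional second moment of this expression is at most $2B^2$. Summing over $i$ and $\ell$ gives
$$\mathbb E\sum_{j<M}\|W_j\|^2\le2B^2\,\mathbb EM=2NB^2.\tag{10}$$

*The actual path.* Put $S=\sum_{j<M}\|x_j-x\|^2$ and
$$\varepsilon_j=x_j-x+W_j=-\eta\sum_{l\le j}\big(\nabla f(x_{l-1},\zeta_l)-\nabla f(x,\zeta_l)\big).$$
Smoothness, the Cauchy–Schwarz inequality and $\eta LN=1/8$ imply that, for $j\le M$,
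$$\|\varepsilon_j\|^2\le\eta^2L^2MS\le\frac S{32N}.$$
Hence $S\le2\sum_{j<M}\|W_j\|^2+S/8$. By (10), $\mathbb ES\le8NB^2$, which is part 3. It follows that $\mathbb E\|\varepsilon_M\|^2\le B^2/4$. Since $x_M-x=\varepsilon_M-W_M$, part 2 follows from (9). ∎

**Lemma B.3** (Moving a minimizer locally). *There is a universal $c_0\in(0,1/2)$ with the following property. Let $f$ be a quadratic with Hessian $A\succ0$ and minimizer $\theta^\circ$. Let $e$ be a unit vector with $Ae=2me$, and let $h>0$. Then there is a $C^\infty$ function $\phi$, supported in $\{\|\theta-\theta^\circ\|_A\le h\}$, such that*
$$-\tfrac12A\preceq\nabla^2\phi\preceq\tfrac12A,\qquad\arg\min(f\mp\phi)=\theta^\circ\pm\frac{c_0h}{\sqrt{2m}}\,e.$$

*Proof.* Fix a smooth function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Choose $c_0\in(0,1/2)$ so small that the Hessian of $\psi(u)=c_0\langle e,u\rangle\chi(\|u\|^2)$ has operator norm at most $1/2$. This norm is bounded by $c_0(6\|\chi'\|_\infty+4\|\chi''\|_\infty)$, so $c_0$ does not depend on $d$.

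Set $\phi(\theta)=h^2\psi(u)$ with $u=A^{1/2}(\theta-\theta^\circ)/h$. It has the required support, and $\nabla^2\phi=A^{1/2}\nabla^2\psi(u)A^{1/2}$ gives the Hessian bound. Up to a constant, $f\mp\phi=h^2(\frac12\|u\|^2\mp\psi(u))$. This function is strongly convex, and its gradient vanishes at $u=\pm c_0e$. ∎
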